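# Condensation of synaptic weights in a large neural network with stochastic STDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether Spike Timing Dependent Plasticity (STDP) can keep synaptic weights bounded without homeostasis is an old question. We study it in Helson's stochastic model, with weight increment $1/N$ and equal initial weights. We let the number $N$ of neurons tend to infinity first, and we do not separate time scales.

For any increasing Lipschitz gain that saturates fast enough, the mean weight grows linearly if an explicit constant $D$ is positive, and is $O(t/\log t)$ otherwise. A second explicit inequality makes it bounded.

Between these conditions we find a third phase. If the gain is steep, its threshold is high and depression dominates at the lowest rate, the mean weight is of exact order $t/\log t$. A fraction of order $1/\log t$ of the neurons stays quiet and sends weights of order $t$ to almost all the others, while a typical weight remains bounded in probability. This can happen even when depression exceeds potentiation at every delay.

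For exponential windows with $\tau_+\le\tau_-$ and a logistic gain of high enough threshold, this gives the whole phase diagram except at its two critical values.

## 1 Introduction

Hebbian plasticity is a positive feedback, so most network models add bounds or a homeostatic mechanism to it. The classical alternative is to bias the learning window towards depression [3]. The analysis then usually assumes that weights are slow and replaces spike trains by their averages [3, 4, 5].

Helson [1] introduced a recurrent network of binary neurons with discrete, unbounded weights and a stochastic STDP rule. For the averaged dynamics he gave a sufficient condition for positive recurrence. He also observed that weights may diverge although depression dominates, and that a few of them are then selected. He left open when a stabilising mechanism is really needed. Helson, Tanré and Veltz [2] later proposed a mean-field description without separation of time scales, and named its long-time behaviour as an open problem.

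We address this problem for the infinite network. Let $\alpha_m<\alpha_M$ be the bounds on the jump rate of a neuron. Let $h^\pm(\alpha)$ be the mean integrals of the potentiation and depression windows over one interspike interval at rate $\alpha$. The behaviour of the mean weight $m(t)$ depends on the position of $h^-(\alpha_M)$:

| Condition | Behaviour of $m(t)$ | Gains covered |
|---|---|---|
| $h^-(\alpha_M)>h^+(\alpha_m)$ | bounded | all (Assumption 2.1) |
| $h^-(\alpha_M)\ge h^+(\alpha_M)$ | $O(t/\log t)$ | all |
| $h^+(\alpha_M)<h^-(\alpha_M)<h^+(\alpha_m)$, with $h^+(\alpha_m)<h^-(\alpha_m)$ | of order $t/\log t$ | steep, with a high threshold |
| $h^-(\alpha_M)<h^+(\alpha_M)$ | linear | all |

The third line comes from a spontaneous breaking of symmetry. A rare burst of spikes raises the incoming weights of one neuron. If that neuron saturates, the quiet neurons keep potentiating their synapses onto it, and it is captured. Each capture removes a quiet neuron and makes the next capture harder. When a fraction $x$ is left, a capture takes a time exponential in $1/x$, so $x$ decays like $1/\log t$.

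Sections 2 and 3 present the model and its limit. Section 4 contains the results valid for every gain, and Section 5 treats the condensed phase. Section 6 applies both to exponential windows.

## 2 Presentation of the model and notations

### Neuron model

Neuron $j\in\{1,\dots,N\}$ has a state $V^j_t\in\{0,1\}$. A jump from 0 to 1 is a spike, and $S^j_t$ is the time since the last spike. We write $X^j=(V^j,S^j)$. The synapse from $i$ to $j$ has efficacy $W^{ij}_t/N$, with $W^{ij}_t\in\{1,2,\dots\}$. Neuron $j$ jumps from 1 to 0 at rate $\beta>0$, and from 0 to 1 at rate
$$\xi\Big(\frac1N\sum_{i\ne j}W^{ij}_tV^i_t\Big).$$

### Plasticity rule

When $j$ spikes, the following changes occur independently for each $i\neq j$. The weight $W^{ij}$ increases by one with probability $p^+(S^i_t)$. The weight $W^{ji}$ decreases by one with probability $p^-(S^i_t)$, unless it equals 1. This is the model of [1] with $\Delta w=1/N$. Initially $V^j=0$, $S^j=0$, and all weights equal an integer $w_0\ge1$.

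**Assumption 2.1.** We have $0<\alpha_m<\alpha_M$. The gain $\xi:\mathbb R_+\to[\alpha_m,\alpha_M]$ is nondecreasing and Lipschitz, and $\alpha_M-\xi(x)=O(x^{-2})$ at infinity. The windows $p^\pm:\mathbb R_+\to[0,1]$ are continuous, and $p^+(0)>0$.

This assumption holds throughout. At a constant rate $\alpha$, the interspike interval $T_\alpha$ is a sum of independent exponential variables of parameters $\beta$ and $\alpha$. We set
$$\nu(\alpha)=\frac{\alpha\beta}{\alpha+\beta},\qquad h^\pm(\alpha)=\mathbb E\int_0^{T_\alpha}p^\pm(s)\,ds,\qquad D=\nu(\alpha_M)^2\big(h^+(\alpha_M)-h^-(\alpha_M)\big).$$
The functions $h^\pm$ are nonincreasing. We use the two conditions
$$h^+(\alpha_m)<h^-(\alpha_M),\tag{B}$$
$$h^+(\alpha_M)<h^-(\alpha_M)<h^+(\alpha_m)<h^-(\alpha_m).\tag{C}$$
The letters $c,C$ denote positive constants that may change from line to line.

## 3 Derivation of the large network and of its drift

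### 3.1 The limit process

A neuron is driven by a unit Poisson measure on $\mathbb R_+\times[0,\alpha_M]$ and by a Poisson process of rate $\beta$, which resets $V$ to 0. A point $(t,z)$ of the measure produces a spike if $V_{t-}=0$ and $z$ is below the current rate. We write $\Pi_{s,t}$ for the number of points in $(s,t]$ and $\mathcal N_{s,t}$ for the number of spikes.

Take a neuron $X$ and an independent copy $X'$, whose quantities carry a prime. Let $W$ be the weight from $X'$ to $X$, built by the plasticity rule with independent uniform marks. Let $\mathbb E'$ integrate over $X'$ and the marks, with $X$ frozen. The limit process is defined by requiring that $X$ has rate $\xi(I_{t-})$, where
$$I_t=\mathbb E'[W_tV'_t].\tag{1}$$
We set $\bar W_t=\mathbb E'W_t$ and $m(t)=\mathbb EW_t$.

**Proposition 3.1.** *Equation (1) has a unique solution in law. For each $t$, as $N\to\infty$, the law of $(X^i,X^j,W^{ij})$ on $[0,t]$ converges in total variation to that of $(X',X,W)$. Moreover $\frac1{N(N-1)}\sum_{i\ne j}W^{ij}_t\to m(t)$ in $L^1$.*

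This is the usual coupling argument [10], and we claim no novelty for it. The proof is in the Annex.

The filtrations of $X$ and of the pair (with the marks already used) are $(\mathcal F_t)$ and $(\mathcal G_t)$. Under $\mathbb E'$, the filtration $(\mathcal F'_t)$ also includes the marks already used.

Let $F_{s,t}$ be the number of potentiations minus the number of attempted depressions in $(s,t]$. Then
$$-\Pi'_{s,t}\le F_{s,t}\le W_t-W_s\le\Pi_{s,t},\qquad W_t=\max\Big(W_s+F_{s,t},\,1+\sup_{s\le u\le t}F_{u,t}\Big).\tag{2}$$
Since $\mathbb P'(V'_t=1\mid\mathcal F'_s)\ge c$ for $t\ge s+1$, we deduce
$$I_t\le\bar W_t,\qquad \bar W_t\ge\bar W_s-\alpha_M(t-s),\qquad I_t\ge c\bar W_s-\alpha_M(t-s)\ \text{ if }t\ge s+1.\tag{3}$$

### 3.2 Drift of a synapse

**Lemma 3.2.** *The following estimates are uniform in the initial state.*

*(a) At a constant rate $\alpha\in[\alpha_m,\alpha_M]$, we have $\mathbb E[\alpha(1-V_t)]=\nu(\alpha)+O(e^{-ct})$ and $\mathbb Ep^\pm(S_t)=\nu(\alpha)h^\pm(\alpha)+O(e^{-ct})$.*

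*(b) For any predictable rate in $[\alpha_m,\alpha_M]$, we have $\mathbb E\mathcal N_{0,t}\ge\nu(\alpha_m)t-C$ and*
$$h^\pm(\alpha_M)\,\mathbb E\mathcal N_{0,t}-C\le\mathbb E\int_0^tp^\pm(S_u)\,du\le h^\pm(\alpha_m)\,\mathbb E\mathcal N_{0,t}+C.$$

*Proof.* (a) Two copies with the same noise coalesce after a reset followed by a spike. Compare with the stationary renewal process.

(b) The interval following a spike lies between the intervals obtained from the same noise at rates $\alpha_M$ and $\alpha_m$. Sum over the spikes in $[0,t]$. The two boundary intervals have bounded mean. The bound on $\mathbb E\mathcal N_{0,t}$ is the same computation with $p^\pm$ replaced by 1. ∎

We cut time into blocks, block $k$ being $(k-1,k]$, and write $f_k=F_{k-1,k}$ and $\Pi_k=\Pi_{k-1,k}$. Given levels $\theta_-<\theta_+$, a block is *low* if $I\le\theta_-$ throughout it, and *high* if $I\ge\theta_+$ throughout it. Put
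$$a_k=\mathbb 1\{\text{block }k\text{ is not low}\},\qquad b_k=\mathbb 1\{\text{block }k\text{ is not high}\}.$$

**Lemma 3.3.** *Assume (B) or (C). After a change of the unit of time, there are $\epsilon_0>0$ and $C_0\ge10$ with the following property. Suppose that $\xi(\theta_+)\ge\alpha_M-\epsilon_0$ and, under (C), that $\xi(\theta_-)\le\alpha_m+\epsilon_0$. Set $e_k=b_k$ under (B) and $e_k=a_kb'_k$ under (C). Then*
$$\mathbb E[f_k-C_0e_k\mid\mathcal G_{k-1}]\le-3,\tag{4}$$
*and under (C),*
$$\mathbb E[f_k+C_0(b_k+a'_k)\mid\mathcal G_{k-1}]\ge8.\tag{5}$$
*The unit of time, $\epsilon_0$ and $C_0$ depend only on $\beta,\alpha_m,\alpha_M,p^\pm$.*

*Proof.* For independent neurons with rates $\alpha_u$ and $\alpha'_u$,
$$\mathbb EF_{0,t}=\int_0^t\Big(\mathbb E[\alpha_u(1-V_u)]\,\mathbb Ep^+(S'_u)-\mathbb E[\alpha'_u(1-V'_u)]\,\mathbb Ep^-(S_u)\Big)du.$$
By Lemma 3.2, up to bounded errors, this quantity is

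- at most $\nu(\alpha)\big(h^+(\alpha_m)-h^-(\alpha)\big)\mathbb E\mathcal N'_{0,t}$ if $X$ has constant rate $\alpha$;
- at most $\nu(\alpha_M)\big(h^+(\alpha_M)-h^-(\alpha_M)\big)\mathbb E\mathcal N_{0,t}$ if $X'$ has constant rate $\alpha_M$;
- equal to $\nu(\alpha_m)\nu(\alpha_M)\big(h^+(\alpha_m)-h^-(\alpha_M)\big)t$ if $X'$ has rate $\alpha_m$ and $X$ has rate $\alpha_M$.

Use the first bound with $\alpha=\alpha_M$ under (B). Under (C), use all three, with $\alpha=\alpha_m$. For a large $t\geq 1$, the relevant upper bounds are below $-10$ and the third quantity is above $10$. Take this $t$ as the unit of time.

Suppose a neuron is low in a block with conditional probability at least $1-\epsilon_0$. It then differs from its copy of rate $\alpha_m$ with probability at most $2\epsilon_0$. The same holds for a high block and the rate $\alpha_M$. By Cauchy–Schwarz, for small $\epsilon_0$ each such replacement changes the conditional mean of $f_k$ by at most 1.

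Thus (4) holds if one factor of $e_k$ has conditional mean at most $\epsilon_0$, and (5) holds if both $b_k$ and $a'_k$ do. In the remaining cases use the conditional independence of the two neurons and $\mathbb E[|f_k|\mid\mathcal G_{k-1}]\le2\alpha_M$, with $C_0=(2\alpha_M+10)/\epsilon_0^2$. ∎

We now separate the noise from the drift by a Lindley recursion. Set $\Xi_0=w_0$ and
$$\Xi_k=\max\big(\Xi_{k-1}+f_k-C_0e_k+2,\ w_0+\Pi_k\big).$$
The variable $f_k-C_0e_k+2$ has conditional mean at most $-1$ and modulus at most $\Pi_k+\Pi'_k+C$. Hence, for some $\lambda\in(0,1]$,
$$\mathbb E[e^{\lambda\Xi_k}\mid\mathcal G_{k-1}]\le e^{-\lambda/2}e^{\lambda\Xi_{k-1}}+C.\tag{6}$$
By (2) and induction,
$$W_k\le\Xi_k+Q_k,\qquad\text{where }Q_i=(Q_{i-1}+C_0e_i-2)_+.\tag{7}$$
Here $Q$ may be started from $Q_0=0$, or from $Q_j=W_j$ at any time $j\le k$.

## 4 Conditions valid for every gain

**Theorem 4.1.** *Under Assumption 2.1:*

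1. *If (B) holds, then $\sup_tm(t)<\infty$.*
2. *In all cases, $m(t)\le D_+t+Ct/\log t$ for $t\ge2$, where $D_+=\max(D,0)$.*
3. *If $D>0$, then $W_t/t\to D$ in $L^1$.*

Constants in this section may depend on $\xi$.

### 4.1 Bounded weights

*Proof of Theorem 4.1(1).* Let $j$ be the last block up to $k$ that is not high, with $j=0$ if there is none. By (7), $W_k\le\Xi_k+(W_j-2(k-j))_+$. If $j\ge2$, then (3) gives $\bar W_{j-2}\le C$. Therefore
$$\bar W_k\le\mathbb E'\Xi_k+C+\max_{i\le k}\big(\Pi_{(i-2)_+,i}-2(k-i)\big)_+ .$$
The right side has bounded mean, by (6) and the tails of the Poisson law. Non-integer times follow from (2). ∎

### 4.2 Capture of a neuron

Call a neuron *saturated* if its rate is the constant $\alpha_M$. Write $\nu=\nu(\alpha_M)$ and $h=h^-(\alpha_M)$. The *score* of a neuron is
$$\Sigma_{s,t}=\nu\int_s^tp^+(S_u)\,du-\nu h\,\mathcal N_{s,t}.$$
It is the drift that this neuron gives to its synapse onto a saturated target. Indeed, after averaging the marks,
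$$F_{s,t}-\Sigma'_{s,t}=\int_s^tp^+(S'_u)(d\mathcal N_u-\nu\,du)-\int_s^t\big(p^-(S_u)-\nu h\big)d\mathcal N'_u.\tag{8}$$
If $X$ is saturated from time $s$, Lemma 3.2(a) gives exponentially decaying correlations. Second moments then give
$$\mathbb E|F_{s,t}-\Sigma'_{s,t}|+\mathbb E|\Sigma_{s,t}-D(t-s)|\le C\sqrt{1+t-s}.\tag{9}$$

Fix a horizon $T$ and an event $A$ of the path of $X'$. Put
$$g(s,t)=\mathbb E[\Sigma'_{s,t};A],\qquad Z_{s,t}=\mathbb E'[F_{s,t}-\Sigma'_{s,t};A].$$
By (2), $\bar W_t\ge g(s,t)+Z_{s,t}$.

**Lemma 4.2.** *Let $X$ be saturated from time $s$. Let $\delta\in(0,1]$, and let $z$ exceed a suitable constant. Uniformly in $A$, $T$ and the state at time $s$, there is $C_1$ such that*
$$\mathbb P\big(\exists t\in[s,T]:Z_{s,t}<-z-\tfrac\delta4(t-s)\big)\le\frac C{\delta z},$$
$$\mathbb P\big(\forall t\in[s,T]:Z_{s,t}\ge-C_1-\tfrac\delta4(t-s)\big)\ge c\delta.$$

*Proof.* By (8),
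$$Z_{s,t}=\int_s^t\phi_u(d\mathcal N_u-\nu\,du)-\int_s^t\psi_u(p^-(S_u)-\nu h)\,du,$$
with deterministic $\phi\in[0,1]$ and $\psi\in[0,\alpha_M]$. By Lemma 3.2(a), the martingale $\mathcal M_t=\mathbb E[Z_{s,T}\mid\mathcal F_t]-\mathbb E[Z_{s,T}\mid\mathcal F_s]$ stays within $C$ of $Z_{s,t}$. Its jumps are bounded, and its increments over a duration $u$ have conditional variance at most $C(1+u)$. Doob's inequality on the durations $2^jz/\delta$, $j\ge0$, gives the first bound, for $\mathcal M$ and for $Z$, also from a stopping time.

For the second bound, choose $z=C/\delta$ so that the first is at most $1/2$. By optional stopping, with probability at least $1/(z+C)$ the martingale reaches $z$ or survives until $T$ without going below $-1$. Apply the first bound from the time it reaches $z$. ∎

Fix a constant $C_2\ge0$. Call $s$ *fertile* if $g(s,t)\ge\frac\delta2(t-s)-C_2$ for all $t\in[s,T]$.

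**Lemma 4.3.** *There is $K$ such that the following holds for large $\tau$. Let $T=s_0+\tau$, $s_1\in[s_0,T]$ and $K/\log\tau\le\delta\le1$. Suppose that the fertile times in $[s_0,s_1]$ have measure at least $\tau^{4/5}$. Then, except with probability $C\tau^{-1/4}$, the neuron coincides on $[s_1,T]$ with the saturated neuron started from $X_{s_1}$ with the same noise.*

*Proof.* Choose at least $\tau^{3/10}/4$ fertile times $s$ such that the intervals $[s,s+\sqrt\tau]$ are disjoint and contained in $[s_0,s_1]$. The trial at $s$ succeeds if $Z_{s,t}\ge-C_1-\frac\delta4(t-s)$ on its interval. In that case (3) gives, on the interval,
$$I_t\ge\iota(t-s),\qquad\text{where }\iota(u)=(c\delta u-C)_+.$$

Given $\mathcal F_s$, the law of $X$ on the interval has a density with respect to the saturated law. On the success event, Girsanov's formula bounds this density below by $e^{-CU}$, where
$$U=\sum_{\text{spikes }t}\big(\alpha_M-\xi(\iota(t-s))\big).$$
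Under the saturated law, domination by the Poisson measure gives $\mathbb Ee^U\le e^{C/\delta}$. Together with Lemma 4.2, this shows that a trial succeeds with conditional probability at least $c\delta e^{-C/\delta}$. This exceeds $\tau^{-1/10}$ if $K$ is large. So all trials fail with probability at most $\exp(-\tau^{1/5}/4)$.

Let $s$ be the first successful trial, and continue the path from $s'=s+\sqrt\tau$ as a saturated neuron. Apply Lemma 4.2 from $s'$ with $z=\delta\sqrt\tau/8$. Except with probability $C/(\delta^2\sqrt\tau)$, the continued path satisfies $\bar W_t\ge\frac\delta8(t-s)-C$ until $T$. Its input is then at least $\iota(t-s)$, after adjusting the constants in $\iota$.

The true neuron can leave this path only at a Poisson point $(t,z)$ with $t\ge s'$ and $z>\xi(\iota(t-s))$. By Assumption 2.1, this region has area at most $C/(\delta^2\sqrt\tau)$. ∎

### 4.3 The growth rate

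*Proof of Theorem 4.1(2).*

**Step 1.** We show that for large $\tau$ and every interval $[s_0,T]$ of length $\tau$,
$$\mathbb E(\Sigma_{s_0,T})_+\le(D_++\delta)\tau,\qquad\delta=K/\log\tau.\tag{10}$$
Suppose not. Take $A=\{\Sigma'_{s_0,T}>0\}$ and set
$$G(t)=g(s_0,t)-(D_++\delta/2)(t-s_0),\qquad G_*(s)=\min_{[s,T]}G.$$
As in the rising sun lemma, $G_*$ is nondecreasing and $C$-Lipschitz. It is locally constant outside $\{G=G_*\}$, and that set consists of fertile times. Moreover $G_*(s_0)\le0$ and $G_*(T)\ge\delta\tau/2$.

Let $s_1$ be the last time at which $G_*=\delta\tau/4$. The fertile times in $[s_0,s_1]$ have measure at least $c\delta\tau$. Since $G(s_1)=G_*(s_1)$, we also have
$$g(s_1,T)\ge D_+(T-s_1)+\delta\tau/4.$$
On the other hand, Lemma 4.3, (9) and Cauchy–Schwarz give
$$g(s_1,T)\le\mathbb E(\Sigma_{s_1,T})_+\le D_+(T-s_1)+C\tau^{7/8}.$$
This is a contradiction.

**Step 2.** Cut $[0,t]$ into $\lfloor\sqrt t\rfloor$ intervals $\mathcal J$ of equal length $\tau$. By (3), we can choose $\Lambda=C\tau$ such that $\bar W_s\ge\Lambda$ implies $I\ge\tau$ on $[s+1,s+\tau]$. Apply (2) from the last grid point at which $\bar W<\Lambda$. This gives
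$$m(t)\le\Lambda+\mathbb E\max_{\mathcal J}\Pi_{\mathcal J}+\sum_{\mathcal J}\mathbb E\big[(F_{\mathcal J})_+;\ \bar W_{\min\mathcal J}\ge\Lambda\big].$$
The first two terms are $O(\tau)$. On the event in the sum, after its first unit of time, the neuron follows a saturated one on $\mathcal J$ except with probability $C/\tau$. By (9), each term of the sum is at most $\mathbb E(\Sigma_{\mathcal J})_++C\sqrt\tau$. We conclude with (10). ∎

*Proof of Theorem 4.1(3).* By Lemma 3.2(b), $\mathbb E\Sigma_{s,t}\ge c(t-s)-C$. So all times are fertile when $A$ is the whole space, for a fixed $\delta>0$ and a suitable $C_2$. By Lemma 4.3, both neurons are saturated on $[t^{4/5},t]$ with probability tending to one. Then (9) gives $F_{0,t}/t\to D$ in $L^1$. Finally $W_t\ge F_{0,t}$, and $\mathbb E(W_t-F_{0,t})=o(t)$ by part 2. ∎

## 5 The condensed phase

**Theorem 5.1.** *Assume (C). There are $\eta,\theta_0,c,C>0$, depending only on $\beta,\alpha_m,\alpha_M,p^\pm,w_0$, with the following property. Suppose that for some $\theta\ge\theta_0$,*
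$$\xi((1-\eta)\theta)\le\alpha_m+\eta,\qquad\xi((1+\eta)\theta)\ge\alpha_M-\eta.\tag{11}$$
*Then, for all large $t$:*

1. *The mean weight satisfies*
$$c\,\frac{\theta t}{\log t}\le m(t)\le C\,\frac{\theta t}{\log t}.$$
2. *There is an event $A_t$, depending on one neuron up to time $t$, with $c\theta/\log t\le\mathbb P(A_t)\le C\theta/\log t$. On $A_t$, the input of that neuron is at most $(1-\eta)\theta$ during at least half of $[0,t]$. Moreover $\mathbb P(W_t\ge ct\mid A'_t)\to1$.*
3. *We have $\mathbb P(I_t<(1+\eta)\theta)\le C\theta/\log t$, and $\mathbb P(W_t>z)\le Ce^{-cz}+C\theta/\log t$ for all $z\ge0$.*

The main difficulty is that neurons might linger near the threshold, neither quiet nor captured. They could then help to capture the quiet ones. We show that leaving the threshold region upwards costs much less than reaching it.

We work in the unit of time of Lemma 3.3, which only changes the constants. We take $\theta_\pm=(1\pm\eta)\theta$. The parameters are chosen in this order:

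- a large $\kappa$, which determines $\gamma$ below;
- a small $\eta\le\epsilon_0$;
- an integer $r\geq 2$ with $e^{-\beta(r-1)}\le\eta$;
- a large $R$;
- a large $\theta_0$.

Until Section 5.3, $c$ and $C$ depend on none of these. Constants $C_\eta$ may depend on all of them except $\theta_0$, and never on $\theta$ or on time.

### 5.1 Noise and workload of a neuron

Put $\Phi_k=\mathbb E'e^{\lambda\Xi_k}$ and $\chi_k=\mathbb 1\{\Phi_k>R\}$. Block $k$ is *calm* if $\chi_k=0$, and *critical* if it is calm and not low. Starting from $q_0=\tilde q_0=0$, define two workloads
$$q_k=(q_{k-1}+C_0a_k-2)_+,\qquad\tilde q_k=(\tilde q_{k-1}+C_0\chi_k-1)_+.$$
Let $d_k=k-\max\{j\le k:q_j=0\}$. We call $(k-d_k,k]$ the current busy period. Finally, let $y_k=\mathbb P(b_k=1)$.

**Lemma 5.2.** *Let $\rho=\lambda/(8C_0)$. For large $R$ there is an $(\mathcal F_k)$-adapted process $Y_k\ge\max(\Phi_k,e^{\rho\tilde q_k})$ with $Y_0\le C$ and*
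$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\le e^{-c}Y_k+C.$$

*Proof.* Take $Y_k=(\Phi_k+C_3)e^{\rho\tilde q_{k-1}}$, with $\tilde q_{-1}=0$ and $C_3\ge e^{\rho C_0}$ large. By (6),
$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\le(e^{-\lambda/2}\Phi_k+C+C_3)\,e^{\rho\tilde q_k}.$$
If $\chi_k=1$ and $R$ is large, this is at most $e^{-\lambda/8}Y_k$. If $\chi_k=0$ and $\tilde q_{k-1}\ge1$, it is at most $(1+C/C_3)e^{-\rho}Y_k\le e^{-\rho/2}Y_k$. Otherwise $\tilde q_k=0$, and it is at most $e^{-\lambda/2}Y_k+C+C_3$. ∎

In particular, $\sup_k\mathbb EY_k\le C$. The next lemma says that the incoming weights of a neuron cannot concentrate on noisy presynaptic neurons.

**Lemma 5.3.** *If block $k$ is calm, then $\mathbb E'\Xi_k\le C_\eta$ and $\Pi_{j,k}\le C_\eta(k-j)^2$ for $j<k$. Moreover, for $0\le i,j\le k$,*
$$\mathbb E'[W_jY'_i]\le C\bar W_k+C_\eta\big(1+k-\min(i,j)\big)^2.$$

*Proof.* The first bound is Jensen's inequality. For $1\le j\le k$ we have $\Xi_k\ge\Pi_j-\Pi'_{j,k}-C_0(k-j)$. Hence $\Pi_j\le C_\eta+C(k-j)$, which gives the second bound.

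Let $x_j=\mathbb E'[W_jY'_j]$. Since $W_j\le W_{j-1}+\Pi_j$, Lemma 5.2 gives
$$x_j\le e^{-c}x_{j-1}+C\bar W_{j-1}+C\Pi_j.$$
By (3), $\bar W_{j-1}\le\bar W_k+\alpha_M(k-j+1)$. Iterating proves the case $i=j$. For $i>j$, use $\mathbb E'[Y'_i\mid\mathcal F'_j]\le CY'_j$. For $i<j$, use $W_j\le W_i+\Pi_{i,k}$. ∎

**Lemma 5.4.** *Let $j<k$, let $\bar y>0$ and put $H=\theta/(4C_0\bar y)$. Suppose that $y_i\le\bar y$ for $j<i<k$. On the event that $q_j=0$ and $\tilde q_i\le H$ for $j\le i\le k$, we have $a_i\le\chi_i$ and $d_i\le H$ for $j<i\le k$.*

*Proof.* If $a\le\chi$ on $(j,i]$, summing over the busy period gives $0\le q_i\le\tilde q_i-d_i$. Hence $d_i\le H$.

We prove $a_i\le\chi_i$ by induction on $i$. In (7), start from $Q_0=0$. Then $Q\le q$, so $Q$ vanishes at time $i-1-d_{i-1}$. Consequently
$$\mathbb E'Q_i\le C_0d_{i-1}\bar y+C_0\le\theta/4+C_0.$$
If block $i$ is calm, then (3) and (7) give $I\le\bar W_i+\alpha_M\le\theta/4+C_\eta\le\theta_-$ throughout that block. ∎

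We also need the mean activity of a presynaptic neuron. Set $u_m=\alpha_m/(\alpha_m+\beta)$ and $u_M=\alpha_M/(\alpha_M+\beta)$. Let $w\ge0$ be $\mathcal F'_j$-measurable and let $t$ belong to block $j+r$. Integrate the equation
$$\frac d{du}\mathbb E'[wV'_u]=\mathbb E'\big[w\big(\xi(I'_u)(1-V'_u)-\beta V'_u\big)\big]$$
from time $j$. Using (11), we obtain
$$(1-\eta)u_m\mathbb E'w\le\mathbb E'[wV'_t]\le(u_m+C\eta)\mathbb E'w+\alpha_M\sum_{i=j+1}^{j+r}\mathbb E'[wa'_i],\tag{12}$$
$$(u_M-C\eta)\mathbb E'w-\alpha_M\sum_{i=j+1}^{j+r}\mathbb E'[wb'_i]\le\mathbb E'[wV'_t]\le(u_M+\eta)\mathbb E'w.\tag{13}$$

### 5.2 The fraction of free neurons

Set
$$\sigma=\frac\rho{12C_0\kappa},\qquad\gamma=\frac\sigma{10},\qquad n_k=\theta+\log(1+k),\qquad L_k=e^{\gamma n_k}.$$
A neuron is *free* at time $k$ if $d_k\le L_k$. Let $v_k$ be the probability of this event.

**Proposition 5.5.** *The parameters can be chosen so that, for all $k\ge1$,*
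$$\mathbb P(\text{not free at }k-1,\ b_k=1)\le e^{-10n_k},\tag{14}$$
$$\frac\theta{\kappa n_k}\le v_k\le\frac{\kappa\theta}{n_k}.\tag{15}$$

*Proof.* The integers $k\ge0$ with $k\le L_k$ form an initial segment. On it, every neuron is free and $n_k\le2\theta$. So both claims hold there if $\kappa\ge4$.

Now fix $k>L_k$ and assume the claims at earlier times. Write
$$n=n_k,\qquad L=L_k,\qquad\ell=\lceil n^4\rceil,\qquad k_0=\lfloor k/(5C_0)\rfloor.$$
Since $n\ge\theta_0$, any fixed power of $n$ is negligible compared with $L$. Also $L<k\le e^n$.

All times used below lie in $\mathcal T=[(k_0-3L)_+,k]$. On $\mathcal T$ we have $n_i\ge n/2$. This is clear if $\log(1+k)\le\theta$. Otherwise $L\le(1+k)^{2\gamma}$, and $1+i\ge\sqrt{1+k}$ on $\mathcal T$.

**Step 1: two classes of presynaptic neurons.** Let $\mathcal R$ be the event that, for some $i<k$ with $i-1\in\mathcal T$, the neuron is not free at $i-1$ and $b_i=1$. By (14), $\mathbb P(\mathcal R)\le e^{-4n}$.

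A high block increases $d$ by one, and $L_{i+1}\le L_i+1$ when $L_i<i$. So outside $\mathcal R$, a neuron that is not free at some time $j\in\mathcal T$ is high and not free on $(j,k-1]$.

The induction hypothesis also gives
$$y_i\le v_{i-1}+e^{-5n}\le3\kappa\theta/n\qquad(i<k,\ i-1\in\mathcal T).\tag{16}$$
With this value of $\bar y$, the level $H$ of Lemma 5.4 satisfies $\rho H=\sigma n$.

For $s\in[k_0-2\ell,k)$, let $A$ be the event that $X'$ is free at time $s-3\ell$. Put
$$x=\mathbb P(A)\ge\theta/(\kappa n).$$
Let $s-3\ell<i\le\min(s+3\ell,k-1)$. Lemmas 5.2 and 5.4 show that on $A$,
$$a'_i\le\frac{Y'_i}R+e^{-\sigma n}\sum_{(s-3\ell-L)_+\le l\le i}Y'_l.\tag{17}$$
If moreover $i>s$, then $\mathbb E[Y'_i;A]\le Cx+Ce^{-c\ell}$. Thus $\mathbb P(a'_i=1\mid A)\le1/C_0$ when $R$ and $\theta_0$ are large.

By (5), the variable $g_i=\mathbb E'[f_i\mid A]+C_0b_i$ therefore satisfies $\mathbb E[g_i\mid\mathcal F_{i-1}]\ge7$. Also $|g_i|\le\Pi_i+C$. An exponential supermartingale gives, for $s'\ge s$ and $z>0$,
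$$\mathbb P\Big(\exists j\le\min(s+3\ell,k-1):\sum_{i=s'+1}^j(g_i-6)\le-z\ \Big|\ \mathcal F_{s'}\Big)\le e^{-cz}.\tag{18}$$

**Step 2: runs persist.** A *run* is a sequence of $\ell$ consecutive high blocks. Suppose that $(s,s+\ell]$ is a run, with $s\ge k_0-2\ell$ and $s+\ell<k$. Outside the event in (18) with $s'=s$ and $z=\ell$, we have
$$\bar W_{s+\ell-1}\ge x\,\mathbb E'[F_{s,s+\ell-1}\mid A]\ge4\ell x\ge4n^3\theta/\kappa.$$
By (3), block $s+\ell+1$ is then high. Summing over $s$,
$$\mathbb P\big(\text{some run in }(k_0-2\ell,k-1]\text{ is followed by a block that is not high}\big)\le ke^{-c\ell}.\tag{19}$$

**Step 3: the cost of a run.** Let $s\in[k_0,k-4\ell]$. Let $B\subset A^c$ be an $\mathcal F'_s$-measurable event, which may depend on the past of $X$. Assume that $\mathbb P'(B)\le n^{-2}$, and that $\Pi_{0,s}\le e^{3n}$ unless $B$ is empty. Put
$$J=u_m\mathbb E'[W_s;A]+u_M\mathbb E'[W_s;B].$$
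We claim that if $J\ge(1-\epsilon)\theta$ with $\epsilon\in[\eta,1]$, then
$$\mathbb P\big(\text{there is a run in }(s,s+3\ell]\ \big|\ \mathcal F_s\big)\ge e^{-C\epsilon\theta/x}.\tag{20}$$

Let $M=\lceil C_4\epsilon\theta/x\rceil$ with $C_4$ large, and let $s'=s+M$. For large $\theta_0$ we have $2r\le M\le\ell$.

Since $p^+$ is continuous and $p^+(0)>0$, we have $\mathbb E'[p^+(S'_t)\mid A]\ge c$ for $t\ge s$. So there is a constant $\Gamma$ such that $\mathbb E'[f_i\mid A]\ge6$ whenever $X$ spikes at least $\Gamma$ times in block $i$. We require this in each block of $(s,s']$, which has conditional probability at least $e^{-CM}$. We also require that the event in (18) does not occur, with $z=M$. This costs a further factor of at most 2.

We show by induction that every block $i\in(s',s'+\ell]$ is then high. Put $j=i-r$, so that $j-s\ge M/2$. The blocks in $(s',j]$ are high, hence
$$\mathbb E'[F_{s,j}\mid A]\ge6(j-s)-M\ge4(j-s).$$
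For $t$ in block $i$, (2) and (12) give
$$\mathbb E'[W_tV'_t;A]\ge(1-\eta)u_m\big(\mathbb E'[W_s;A]+4x(j-s)\big)-\alpha_Mr.$$
On $B$, the presynaptic neuron is high unless $\mathcal R'$ occurs. So (2) and (13), applied to $w=W_s\mathbb 1_B$, give
$$\mathbb E'[W_tV'_t;B]\ge(u_M-C\eta)\mathbb E'[W_s;B]-\alpha_Mr(w_0+e^{3n})e^{-4n}-\alpha_M(t-s)n^{-2}.$$
The last term has modulus at most $u_mx(j-s)$. Adding the two bounds,
$$I_t\ge(1-C\eta)J+u_mx(j-s)-C_\eta\ge(1-C\epsilon)\theta+\tfrac12u_mC_4\epsilon\theta-C_\eta\ge\theta_+.$$
This proves (20).

**Step 4: a critical block makes a run cheap.** Let block $s\in[k_0,k-4\ell]$ be critical. Suppose that some block $j_0+2\in(s-2\ell,s-\ell]$ is not high. By (3), $\bar W_{j_0}\le C\theta$. Set
$$B=A^c\cap\{W_{j_0}>2\ell\}.$$
Then $\mathbb P'(B)\le C\theta/\ell\le n^{-2}$. Lemma 5.3 gives $\Pi_{0,s}\le C_\eta k^2\le e^{3n}$. So $B$ is admissible in Step 3.

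On $A^c\setminus(B\cup\mathcal R')$, the presynaptic neuron is high on $(j_0,s]$. Starting (7) at $j_0$ shows that $W_s\le\Xi_s$ there. Therefore
$$\mathbb E'[W_s;A^c\setminus B]\le C_\eta,\qquad\bar W_s\le J/u_m+C_\eta.$$

Choose $t$ in block $s$ with $I_t>\theta_-$, and put $j=s-r$. By Lemma 5.3, $I_t\le\mathbb E'[W_jV'_t]+C_\eta$. Apply the upper bound of (12) on $A$ and that of (13) on $A^c$. Since $W_j\le W_s+\Pi'_{j,s}$, we get
$$I_t\le(1+C\eta)J+C_\eta+\alpha_M\sum_{i=j+1}^s\mathbb E'[W_ja'_i;A].$$
By (17) and Lemma 5.3, the sum is at most
$$\frac rR\big(C\bar W_s+C_\eta\big)+CrLe^{-\sigma n}\big(\bar W_s+C_\eta L^2\big)\le\eta\bar W_s+C_\eta.$$
Here we took $R\ge Cr/\eta$ and used $L^3e^{-\sigma n}=e^{-7\gamma n}$.

It follows that $J\ge(1-C\eta)\theta$. By (20), there is a run in $(s,s+3\ell]$ with conditional probability at least $e^{-C\eta\kappa n}$. We fix $\eta$ so small that this is at least $L^{-1/2}$.

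**Step 5: proof of (14).** Suppose that $d=d_{k-1}>L_{k-1}\ge L/2$. Except with probability $Ce^{-\rho L/4}$, we have $\tilde q_{k-1}\le L/4$. Over the busy period we then have
$$C_0\sum a_i>2d,\qquad C_0\sum\chi_i\le d+L/4\le3d/2.$$
So this period contains more than $d/(2C_0)$ critical blocks. At most $d/(4C_0)$ of its blocks come before $k_0$. Hence at least $cL$ critical blocks lie in $[k_0,k-4\ell]$.

Suppose there is no run in $(k_0-2\ell,k-1]$. Then each of these critical blocks satisfies the hypothesis of Step 4. Select successively the blocks satisfying that hypothesis, at distances greater than $3\ell$. These are stopping times, and each trial is decided before the next one begins. At least $cL/\ell$ trials must fail, which has probability at most $\exp(-cL^{1/2}/\ell)$.

If there is such a run and $b_k=1$, the event in (19) occurs. The probability in (14) is therefore at most
$$Ce^{-\rho L/4}+\exp(-cL^{1/2}/\ell)+ke^{-c\ell}\le e^{-10n}.$$

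**Step 6: upper bound in (15).** Suppose that $v_k>\kappa\theta/n$. Then $n>4\theta$, so $1+k>e^{n/2}$. By Step 1 and (14) at time $k$, we have $v_j\ge v_k-2e^{-4n}$ on $\mathcal T$. Thus $x\ge\kappa\theta/(2n)$ for every $s\in[k/4,k/2]$.

Apply (20) with $B=\emptyset$ and $\epsilon=1$. From any state, a run occurs within $3\ell$ blocks with probability at least $e^{-2Cn/\kappa}$. This is at least $e^{-n/4}$ for large $\kappa$. The interval $(k/4,k/2]$ contains $ck/\ell$ disjoint trials. Together with (19), this shows that all blocks in $(k/2,k]$ are high except with probability $e^{-n}$. In that case $d_k\ge k/2>L$. Hence $v_k\le e^{-n}$, a contradiction.

**Step 7: lower bound in (15).** Let $i\in[k-L-2,k]$, with $i\geq1$. Suppose a neuron is free at $i-1$ and not at $i$. By Lemma 5.4 and (16), its workload $\tilde q$ exceeds $H$ somewhere in $[i-1-L,i]$. Lemma 5.2 then gives
$$v_i\ge v_{i-1}-CLe^{-\sigma n}.\tag{21}$$
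If $v_{k-1}\ge2\theta/(\kappa n)$, this proves the claim.

Otherwise, summing (21) and using (14) shows that $y_i\le3\theta/(\kappa n)$ for $k-L-1\le i<k$. We apply Lemma 5.4 again with this smaller $\bar y$, whose level is $\kappa n/(12C_0)<L$. If $\rho\kappa\ge48C_0$, we obtain
$$v_k\ge v_{k-1}-CLe^{-4n}\ge\frac\theta{\kappa n_{k-1}}-e^{-3n}\ge\frac\theta{\kappa n_k}.$$
The last inequality holds because $n_k-n_{k-1}\ge1/(k+1)$. This closes the induction. ∎

### 5.3 Proof of Theorem 5.1

By (2), it is enough to consider large integer times $k$. Let $A_k$ be the event of being free at $k$. By (15), its probability is of order $\theta/\log k$.

On $A_k$ we have $q_k\le C_0L_k=o(k)$. Hence, for every $j<k$,
$$C_0\sum_{i=j+1}^ka_i\le2(k-j)+o(k).\tag{22}$$
Taking $j=0$ shows that more than half of the blocks are low.

Let $\mathcal H_k$ be the event that all blocks in $(k/C_0,k]$ are high. By (14) and (15),
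$$\mathbb P(\mathcal H_k^c)\le C\theta/\log k.$$
In (7) with $Q_0=0$, we always have $Q_k\le C_0k$, and $Q_k=0$ on $\mathcal H'_k$. Together with (6), this proves part 3 and the upper bound in part 1.

Let $j=\lfloor k/2\rfloor$. By (5) and the exponential Markov inequality, except with probability $e^{-ck}$,
$$F_{j,k}\ge7(k-j)-C_0\sum_{i=j+1}^k(b_i+a'_i).$$
On $A'_k\cap\mathcal H_k$, (22) then gives $W_k\ge F_{j,k}\ge2k$. The events $A'_k$ and $\mathcal H_k$ are independent, so $\mathbb P(W_k\ge2k\mid A'_k)\to1$. This proves part 2 and the lower bound in part 1. ∎

## 6 Application to exponential windows

Take $p^\pm(s)=A_\pm e^{-s/\tau_\pm}$, with $0<A_\pm\le1$. Then $h^\pm(\alpha)=A_\pm\,\omega(\alpha,\tau_\pm)$, where
$$\omega(\alpha,\tau)=\frac{\tau\,(1+(\alpha+\beta)\tau)}{(1+\alpha\tau)(1+\beta\tau)}.$$
Define
$$\varrho_1=\frac{\omega(\alpha_M,\tau_-)}{\omega(\alpha_m,\tau_+)}\quad<\quad\varrho_2=\frac{\omega(\alpha_M,\tau_-)}{\omega(\alpha_M,\tau_+)}.$$

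**Corollary 6.1.** *Let $\tau_+\le\tau_-$ and $\xi(x)=\alpha_m+(\alpha_M-\alpha_m)/(1+e^{-\varsigma(x-\theta)})$, with $\varsigma>0$. Then:*

- *if $A_+/A_-<\varrho_1$, the mean weight is bounded;*
- *if $\varrho_1<A_+/A_-<\varrho_2$ and $\theta$ is large enough given the other parameters, it is of order $t/\log t$;*
- *if $A_+/A_->\varrho_2$, it is equivalent to $Dt$.*

*Proof.* The first and last cases follow from Theorem 4.1. For the middle case, note that
$$\partial_\alpha\log\omega=-\frac\beta{(\tau^{-1}+\alpha+\beta)(\tau^{-1}+\alpha)}$$
decreases in $\tau$. So $h^+/h^-$ is nondecreasing in $\alpha$, and the last inequality of (C) follows from the first. The logistic gain satisfies (11) for large $\theta$, and Theorem 5.1 applies. ∎

Consider the values $\beta=0.1$, $\alpha_m=0.01$, $\alpha_M=1$, $\tau_+=17$ and $\tau_-=34$ used in [1]. They give
$$\varrho_1\approx0.549,\qquad\varrho_2\approx1.230.$$
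The integral of the window is negative as long as $A_+/A_-<2$, so its sign locates neither transition. For $0.55<A_+/A_-<1$ we have $p^+(s)<p^-(s)$ at every delay, yet the mean weight diverges when the threshold is high enough.

For comparison, the sufficient condition of [1], which concerns the averaged finite network, requires $A_+/A_-$ to be below about $4\cdot10^{-4}$ for these values.

## 7 Discussion

### Mathematical results

In the infinite network, linear growth is decided by the sign of $D$ for every admissible gain. When $D\le0$, the rule contains its own competition: neurons that could feed a runaway are captured by it, and growth is at most $t/\log t$. Theorem 5.1 shows that this bound is attained. So this competition slows divergence without always preventing it.

In the middle range of Corollary 6.1, the synapses between two independent neurons at any common constant rate have negative drift. A description that keeps all neurons at one rate therefore misses the instability. Multiplying both windows by a small factor changes neither (B), nor (C), nor the sign of $D$.

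### Limitations and future work

We let $N\to\infty$ before $t\to\infty$. Proposition 3.1 transfers the results to finite networks on any fixed horizon, but it does not decide recurrence at fixed $N$.

The lower bound $t/\log t$ requires (C) and (11). The threshold $\theta_0$ is not explicit and depends on the windows, including their common amplitude. We do not claim that it covers the sigmoid simulated in [1]. At the two critical values we only have the upper bound of Theorem 4.1(2). The existence of a limit for $m(t)\log t/t$ remains open.

### Relation to previous work

Drift formulas for nearest-neighbour STDP with independent spike trains go back to [6, 7], and Lemma 3.3 adapts them to varying rates. Rate-dependent hubs were described by a pairwise analysis in [8], and observed in simulations in [9]. The rigorous classification in [5] concerns one averaged synapse.

Mean-field limits for diffusions with adaptive weights are obtained in [11, 12, 13]. We do not use the closed equation proposed in [2]. Our proofs need the dependence between the history of a neuron and its outgoing weights, which (1) retains.

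Logarithmic relaxation caused by barriers that the dynamics itself raises is familiar from Ritort's backgammon model [14]. To our knowledge, the phase diagram above and the law $t/\log t$ are new for plastic networks.

## Annex: Proof of Proposition 3.1

Fix $T$. For a law $\mu$ on paths, let $\Theta\mu$ be the law of the neuron whose input is (1), computed with $X'\sim\mu$. Let $\|\cdot\|_t$ denote total variation on $[0,t]$.

Drive the neurons associated with $\mu$ and $\tilde\mu$ by the same noise. As long as they agree, their inputs differ by at most $(w_0+\Pi_{0,t})\|\mu-\tilde\mu\|_t$. Since $\xi$ is Lipschitz,
$$\|\Theta\mu-\Theta\tilde\mu\|_t\le C_T\int_0^t\|\mu-\tilde\mu\|_s\,ds.$$
Picard iteration gives existence and uniqueness.

Next, build $N$ independent solutions, and their weights, from the Poisson noises and the marks of the network. Let $\Delta(t)$ be the probability that neuron $j$ has differed from its copy by time $t$. Until they differ, the gap between their inputs is bounded by the sum of two terms:

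- $w_0+\Pi^j_{0,t}$ times the fraction of neurons that have differed from their copies;
- an error from the law of large numbers, of mean at most $C_TN^{-1/2}$.

Truncating $\Pi^j_{0,T}$ at an integer $K\ge1$ gives
$$\Delta(t)\le C_T\Big(K\int_0^t\Delta(s)\,ds+N^{-1/2}+\mathbb E[\Pi_{0,T};\Pi_{0,T}>K]\Big).$$
Apply Gronwall's lemma, let $N\to\infty$, and then let $K\to\infty$. Poisson tails decay faster than any exponential, so $\Delta(T)\to0$.

A weight agrees with its copy when both of its neurons do, which proves the convergence in total variation. Weights of the copies with disjoint indices are independent, so their empirical mean converges in $L^2$. The bound $W^{ij}_t\le w_0+\Pi^j_{0,t}$ transfers this convergence to the network in $L^1$. ∎
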